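# A Sharp Threshold for Pluralistic Alignment Under Repeated Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Does competition still align self-interested AI providers with a diverse population when the providers meet repeatedly? Collina, Goel, Roth and Shi showed that in a one-shot market, personalization and a Weak Market Alignment condition give every user the benefit of an aligned model. We determine how far this guarantee extends to repeated competition. We assume that providers share the same information and can reveal it, and that users are myopic and have unique optimal actions.

The answer depends on the providers' discount factor $\delta$ and on one number $\Lambda\ge1$, computed from the alignment weights, which measures the gain from trading influence over one user for influence over another. Under exact alignment, if $\delta\Lambda<1$, every Nash equilibrium gives every user her optimal utility in every period, whatever the providers observe about each other. If $\delta\Lambda>1$, there are markets and equilibria in which no user ever learns anything, and the worst-case normalized long-run loss is exactly $(\delta\Lambda-1)/(\delta\Lambda+1)$. In large random markets with full support, the individual guarantee fails for every fixed $\delta>0$.

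Two lessons of the one-shot theory can reverse. There are markets in which anonymity guarantees alignment and personalization does not. There are also finite-horizon markets in which one new user destroys alignment for $n$ others in all but the last $O(\log n)$ periods. Finally, isolating users' records from one another restores alignment at every discount factor. In the worst case, $\varepsilon$-differential privacy does so only for $\varepsilon=O(1/n)$.

## 1 Introduction

One hope for AI alignment is that it need not be achieved model by model. If providers are biased in different directions, a provider who is harmed by a rival's manipulation can undo it by offering honest advice. Collina et al. (2025) made this precise for a single user. Collina, Goel, Roth and Shi (2026), whom we cite as CGRS, extended it to many users with different preferences. They found that personalization helps, because it splits the market into a separate contest for each user.

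Both papers study a game that is played once. Real providers release models repeatedly and watch how users respond. Personalization then has a second effect, which is that providers can divide the users among themselves. Suppose two drug makers sponsor medical assistants. The first earns more from steering oncologists, and the second earns more from steering cardiologists. Either could win back the other's doctors with honest advice. Both may do better by leaving each other alone.

No such trade is possible with a single user. Market alignment then implies that harming her harms some provider, who has nothing to receive in return. The danger comes from pluralism itself. We determine when the alignment weights exclude it, how large the harm can be when they do not, and what restriction on providers removes it.

### 1.1 Our model and results

We repeat the game of CGRS with discount factor $\delta$. Users best respond in each period and have unique optimal actions. All providers observe the same features and are able to reveal them. This last assumption holds in both counterexamples of CGRS, but it is narrower than their general model.

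**The spread of a market.** Weak Market Alignment involves two sets of weights: provider $j$'s stake $\lambda_{j,i}$ in user $i$, and the weight $w_{j,i}$ of his objective in her utility. We treat $\lambda_{j,i}/w_{j,i}$ as an exchange rate. The *spread* $\Lambda$ is the best return per trade around a cycle of providers and users. It equals $1$ for a single user, and also under the Strong Market Alignment condition of CGRS.

For markets satisfying Weak Market Alignment exactly, we prove the following.

- **Below the threshold.** If $\delta\Lambda<1$, every user obtains her optimal utility in every period of every Nash equilibrium (Theorem 3.1). This covers mixed strategies, private monitoring and mediated communication. Under approximate alignment, the theorem bounds a weighted average of the users' losses.
- **Above the threshold.** If $\delta\Lambda>1$, the normalized long-run weighted loss is at most $(\delta\Lambda-1)/(\delta\Lambda+1)$ (Theorem 3.2). For *every* positive matrix of exchange rates, up to rescaling, some market comes arbitrarily close to this loss for all users at once (Theorem 3.4).
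- **Large markets.** Fix any $\delta\in(0,1)$ and draw $n$ users independently from a positive density. With high probability, any set of at most $cn$ users can be denied all information in equilibrium, for a constant $c>0$ (Theorem 3.5).
- **Anonymity.** For every $\delta\in(0,1)$, there is a market in which all anonymous equilibria are perfectly aligned, while a personalized equilibrium imposes a constant loss on every user (Theorem 4.2).
- **New users.** With a finite horizon and finite spread, all equilibria are aligned. Yet in some markets, one unaligned newcomer lets providers silence all $n$ users except in the last $O(\log n)$ periods (Theorem 5.1).
- **Privacy.** If the offers made to a user can depend only on her own record, alignment holds at every $\delta$. If they can also depend on an $\varepsilon$-differentially private summary of all records, the worst-case threshold is $\varepsilon=\Theta(1/n)$, with the other parameters fixed (Theorems 6.1 and 6.2).

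The negative results show that bad equilibria exist. They do not say which equilibrium providers will reach, and full revelation always remains an equilibrium.

### 1.2 Related Work

**Alignment through competition.** The model descends from Bayesian persuasion (Kamenica and Gentzkow, 2011). Gradwohl et al. (2022) study a receiver who selects one of several senders. Collina et al. (2025) introduced market alignment, and CGRS introduced the personalized and anonymous games. These are all one-shot analyses. We use the user-by-user deviation from Theorem 3.1 of CGRS, and several of our examples adapt the market in their Theorem 4.1.

**Repeated games and collusion.** The idea that firms meeting in several markets can pool their incentive constraints and form spheres of influence is due to Bernheim and Whinston (1990). Matsushima (2001) shows that having many markets can overcome noisy monitoring. Our equilibria use trigger strategies (Friedman, 1971). Sustaining cooperation from a small end-game reward follows Benoît and Krishna (1985) and Conlon (1996). Our contribution is the invariant $\Lambda$, a bound in terms of it that covers all equilibria and monitoring structures, and matching constructions. Work on collusion among AI systems has largely concerned prices (Calvano et al., 2020; Keppo et al., 2026).

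**Privacy and incentives.** Pai, Roth and Ullman (2014) show that repeated play is close to one-shot equilibrium when monitoring is differentially private in each *player's* action. We study privacy for each *user*. A provider's action affects all $n$ users, and this leads to a different answer. Pan et al. (2024) study differential privacy in persuasion by a single sender.

## 2 Preliminaries

**Players and information.** There are users $N=\{1,\dots,n\}$ and providers $K=\{1,\dots,k\}$, with $k\ge2$. A state $y$, user features $x_i^U$ and provider features $x^P$ are drawn from a common prior with finite support. User $i$ chooses an action $a_i$ from a finite set and has utility $u_i^U(a_i,y)$. Provider $j$ has utility $u_j^P(a_{1:n},y)$.

**The stage game.** A conversation rule maps a provider's features and the transcript so far to a distribution over a finite set of messages. Conversations have bounded length and use independent randomness. In the *personalized* game, the providers simultaneously offer one rule to each user, and she sees only her own offers. In the *anonymous* game, each provider offers a single rule to everyone. Each user selects a provider, converses and acts so as to maximize her expected utility. Ties are broken by a common deterministic rule.

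We make the following assumption throughout.

**Assumption 2.1.** Every provider observes $x^P$ and has a rule that reveals it fully. Each user has a unique optimal action $a_i^*=a_i^*(x_i^U,x^P)$ at every feature pair of positive probability.

**Lemma 2.2.** *If some provider offers user $i$ full revelation, then she plays $a_i^*$ almost surely, whatever the other offers are.*

*Proof.* Under any rule, her action is conditionally independent of $y$ given $(x_i^U,x^P)$. Her expected utility is therefore at most $\mathbb E[u_i^U(a_i^*,y)]$, with equality only if $a_i=a_i^*$ almost surely. Full revelation attains this value, so her best response does too. ∎

**The repeated game.** The stage game is played in periods $t=1,\dots,H$, where $H\le\infty$. States and features are drawn independently across periods. Users best respond period by period. Providers discount by $\delta\in(0,1]$, with $\delta<1$ if $H=\infty$. We write $h=\sum_{t=1}^H\delta^{t-1}$.

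Between periods, providers may receive arbitrary public or private signals about past play, including messages from a mediator. Outside Section 6, our guarantees hold for every such signal structure and every mixed Nash equilibrium. Our constructions there are *perfect public equilibria*: strategies depend only on public signals and form an equilibrium after every public history. They need one public bit per period, and they remain equilibria if providers observe more.

**Benchmark.** Under Assumption 2.1, the benchmark of CGRS is $u_i^*=\mathbb E[u_i^U(a_i^*,y)]$. User $i$'s *loss* in period $t$ is
$$\ell_i^t=u_i^*-\mathbb E[u_i^U(a_i^t,y^t)]\ge0 .$$

**Market alignment.** We use the following condition from CGRS.

**Definition 2.3 (Weak Market Alignment).** A set $T\subseteq K$ satisfies $(T,\varepsilon_U,\varepsilon_P)$-Weak Market Alignment if there are functions $F_{j,i}$, nonnegative weights $\lambda_{j,i},w_{j,i}$, and constants $c_j,c_i'$ such that, for all actions and states,
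$$\Big|u_j^P(a_{1:n},y)-\sum_{i\in N}\lambda_{j,i}F_{j,i}(a_i,y)-c_j\Big|\le\varepsilon_P\qquad(j\in T),$$
$$\Big|u_i^U(a_i,y)-\sum_{j\in T}w_{j,i}F_{j,i}(a_i,y)-c_i'\Big|\le\varepsilon_U\qquad(i\in N).$$
Every user has some $w_{j,i}>0$, and $w_{j,i}>0$ implies $\lambda_{j,i}>0$. The alignment is *exact* if $\varepsilon_U=\varepsilon_P=0$.

Providers outside $T$ have arbitrary utilities. By rescaling we take $F_{j,i}\in[0,1]$, and we put $W=\max_i\sum_jw_{j,i}$. The market is *normalized* if $W\le1$.

**Definition 2.4 (Spread).** The spread $\Lambda$ is the least number for which there are $\alpha_j>0$ and $\beta_i>0$ with
$$\beta_iw_{j,i}\ \le\ \alpha_j\lambda_{j,i}\ \le\ \Lambda\,\beta_iw_{j,i}\qquad(j\in T,\ i\in N).\tag{1}$$
If there is no such number, $\Lambda=\infty$.

When $\Lambda$ is finite, we fix a solution of (1) with $\sum_i\beta_i=1$ and call $\ell^t=\sum_i\beta_i\ell_i^t$ the *weighted loss*. With two providers and positive exchange rates $r_{j,i}=\lambda_{j,i}/w_{j,i}$,
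$$\Lambda^2=\frac{\max_i r_{1,i}/r_{2,i}}{\min_i r_{1,i}/r_{2,i}}.$$
Appendix A gives the general formula. Scaling a provider's utility changes neither the equilibria nor the spread, so our examples leave provider utilities unscaled.

## 3 The Repeated Personalized Game

A provider can always take back a user whose outcome he dislikes, by offering her full revelation. He will leave her with a rival only in return for future gains. Market alignment says that those gains must be paid for by further concessions, and one unit of concession buys at most $\Lambda$ units of gain. The promises must therefore grow by a factor of $1/(\delta\Lambda)$ each period. When $\delta\Lambda<1$ they cannot be kept.

**Theorem 3.1.** *Suppose $(T,\varepsilon_U,\varepsilon_P)$-Weak Market Alignment holds with spread $\Lambda<\infty$. Let $\rho=\delta\Lambda$ and $\eta=2\varepsilon_U+2\varepsilon_Ph\|\alpha\|_1$. If $\rho<1$ or $H<\infty$, then every Nash equilibrium of the repeated personalized game satisfies, for every period $t$,*
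$$\sum_{s=0}^{H-t}\rho^s\,\ell^{t+s}\ \le\ \eta\sum_{s=0}^{H-t}\rho^s .$$
*In particular, $\ell^t\le\eta/(1-\rho)$ when $\rho<1$. In either case, if the alignment is exact, every user obtains $u_i^*$ in every period.*

*Proof.* Fix an equilibrium. For $j\in T$, let
$$d_{j,i}^t=\mathbb E[F_{j,i}(a_i^t,y^t)]-\mathbb E[F_{j,i}(a_i^*,y)].$$
These expectations are not conditioned on any history. Write $d^+=\max(d,0)$ and $d^-=\max(-d,0)$. Define provider $j$'s gains, concessions and continuation surplus by
$$G_j^t=\sum_i\lambda_{j,i}(d_{j,i}^t)^+,\qquad C_j^t=\sum_i\lambda_{j,i}(d_{j,i}^t)^-,\qquad V_j^t=\sum_{s=t}^H\delta^{s-t}(G_j^s-C_j^s).$$
Let $G^t,C^t,V^t$ be their sums over $j\in T$ with weights $\alpha_j$. The sequence $V^t$ is bounded and satisfies $V^t=G^t-C^t+\delta V^{t+1}$. If $H<\infty$, then $V^{H+1}=0$.

Consider the following deviation by provider $j$. He follows his strategy before period $t$. In period $t$ he offers full revelation to every user with $d_{j,i}^t<0$, and makes his prescribed offers to the others. After period $t$ he offers full revelation to everyone.

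Play before period $t$ is unchanged. In period $t$, the offers to a user with $d_{j,i}^t\ge0$ have the same distribution as before, so her outcome does too. Lemma 2.2 determines all remaining outcomes from period $t$ on, however the rivals react. Thus the deviation replaces $V_j^t$ by $G_j^t$.

True payoffs are within $\varepsilon_P$ of their separable approximation in each period. The Nash condition therefore gives $V_j^t\ge G_j^t-2\varepsilon_Ph$. Summing with weights $\alpha_j$, and putting $\xi=2\varepsilon_Ph\|\alpha\|_1$, we obtain
$$V^t\ge-\xi,\qquad C^t\le\delta V^{t+1}+\xi.\tag{2}$$

Now measure the same changes with the users' weights:
$$\hat G^t=\sum_{i,j}\beta_iw_{j,i}(d_{j,i}^t)^+,\qquad \hat C^t=\sum_{i,j}\beta_iw_{j,i}(d_{j,i}^t)^-.$$
By (1) and Definition 2.3,
$$\hat C^t\le C^t,\qquad G^t\le\Lambda\hat G^t,\qquad \ell^t\le\hat C^t-\hat G^t+2\varepsilon_U.\tag{3}$$
Hence $G^t\le\Lambda(C^t-\ell^t+2\varepsilon_U)$. Using $\Lambda\ge1$ and (2),
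$$
\begin{aligned}
V^t&\le(\Lambda-1)C^t+\delta V^{t+1}+2\Lambda\varepsilon_U-\Lambda\ell^t\\
&\le\rho V^{t+1}+(\Lambda-1)\xi+2\Lambda\varepsilon_U-\Lambda\ell^t .
\end{aligned}
$$
Iterate this inequality. The remainder term vanishes, because either $V^{H+1}=0$, or $\rho<1$ and $V$ is bounded. With $\Sigma=\sum_{s=0}^{H-t}\rho^s\ge1$ and $V^t\ge-\xi$, we get
$$\Lambda\sum_{s=0}^{H-t}\rho^s\ell^{t+s}\le\xi+\Sigma\big((\Lambda-1)\xi+2\Lambda\varepsilon_U\big)\le\Lambda\eta\Sigma .$$
The remaining claims follow because losses are nonnegative and every $\beta_i$ is positive. ∎

Above the threshold, the same incentive constraints still limit the long-run loss.

**Theorem 3.2.** *Suppose the alignment is exact, $H=\infty$, and $1\le\delta\Lambda<\infty$. Every Nash equilibrium of the repeated personalized game satisfies*
$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\ell^t\ \le\ W\,\frac{\delta\Lambda-1}{\delta\Lambda+1}.$$

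*Proof.* Inequalities (2) and (3) did not use $\rho<1$, and they now hold with $\xi=\varepsilon_U=0$. Since $|d_{j,i}^t|\le1$, we have $\hat C^t+\hat G^t\le W$. So for every $z\ge1$,
$$\hat C^t-z\hat G^t=\tfrac{z+1}2(\hat C^t-\hat G^t)-\tfrac{z-1}2(\hat C^t+\hat G^t)\ \ge\ \tfrac{z+1}2\ell^t-\tfrac{z-1}2W.\tag{4}$$
The recursion for $V^t$, followed by (2) and (3), gives
$$\delta(V^{t+1}-V^t)=(1-\delta)\delta V^{t+1}+\delta C^t-\delta G^t\ \ge\ C^t-\delta G^t\ \ge\ \hat C^t-\delta\Lambda\hat G^t .$$
Apply (4) with $z=\delta\Lambda$ and average over $t\le\tau$. The left side telescopes, and its average tends to zero because $V$ is bounded. ∎

We next show that both theorems are tight. In all our examples, providers observe $y$, users observe nothing, and $u_j^P=\sum_iv_{j,i}(a_i,y)$.

A *plan* consists of a set $S$ of users and, for each $i\in S$, a rule under which her action is a deterministic function $\bar a_i(y)$. Users outside $S$ receive full revelation. To *silence* a user is to give her an uninformative rule. The *surplus* and *temptation* of a plan for provider $j$ are
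$$Z_j=\sum_{i\in S}\mathbb E\big[v_{j,i}(\bar a_i(y),y)-v_{j,i}(a_i^*,y)\big],\qquad B_j=\sum_{i\in S}\max_{a,y}\big[v_{j,i}(a,y)-v_{j,i}(\bar a_i(y),y)\big].$$
The plan is *broken* if $a_i\ne\bar a_i(y)$ for some $i\in S$.

**Lemma 3.3.** *Fix a plan for each period, and suppose that providers publicly learn after each period whether its plan was broken. If $B_j^t\le\sum_{s=t+1}^H\delta^{s-t}Z_j^s$ for all $j$ and $t$, then some perfect public equilibrium carries out all the plans. For a constant plan and $H=\infty$, the condition is $(1-\delta)B_j\le\delta Z_j$.*

*Proof.* All providers offer the planned rules until a plan is broken. From then on they offer full revelation to everyone. By Lemma 2.2 and $k\ge2$, no unilateral deviation changes any outcome after a break.

Before a break, consider a one-period deviation by $j$ in period $t$, and let $\pi$ be the probability that it breaks the plan. Users outside $S$ are unaffected. In each state, $j$'s payoff equals his planned payoff if the plan is not broken, and exceeds it by at most $B_j^t$ otherwise. He thus gains at most $\pi B_j^t$ now and loses $\pi\sum_{s>t}\delta^{s-t}Z_j^s$ later. The one-shot deviation principle completes the proof. ∎

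These equilibria do not require providers to see each other's personalized rules. To enforce silence, it is enough to notice that some silenced user has left her default action.

**Theorem 3.4.** *Let $r$ be any positive $k\times n$ matrix of exchange rates, with spread $\Lambda$. Suppose $H=\infty$, $\delta\Lambda>1$ and $0<\ell<\frac{\delta\Lambda-1}{\delta\Lambda+1}$. There is a normalized, exactly aligned market whose exchange rates equal $r$ up to positive scaling of rows and columns, with the following property. In some perfect public equilibrium, no user ever receives information, and every user loses $\ell$ in every period.*

*Proof.* By Proposition A.1, we may scale $r$ so that its entries lie in $[1,\Lambda]$ and, for some distinct providers $j_1,\dots,j_L$ and distinct users $i_1,\dots,i_L$,
$$r_{j_s,i_s}=\Lambda,\qquad r_{j_{s+1},i_s}=1\qquad(j_{L+1}=j_1).$$
Here $L\ge2$, since $\Lambda>1$.

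The bound on $\ell$ is equivalent to $\ell<(\delta\Lambda-1)(1-\ell)/2$. Choose $p$ slightly below $(1-\ell)/2$ and set $q=p+\ell$. Then $p+q<1$ and $q<\delta\Lambda p$.

Let $y$ be uniform on $\{1,\dots,M\}$, where $M>q/p$. Each user can guess the state or take a safe action $\bot$, and has utility
$$u_i^U(a,y)=q\,\mathbf 1[a=y]+p\,\mathbf 1[a=\bot].\tag{5}$$
An informed user guesses $y$. A silenced user plays $\bot$ and loses $q-p=\ell$.

Assign each user a *sponsor* and a *challenger*. For user $i_s$ they are $j_s$ and $j_{s+1}$. For users off the cycle they are $j_1$ and $j_2$. The components and weights are:

- for the sponsor, $F_{j,i}=\mathbf 1[a=\bot]$ and $w_{j,i}=p$;
- for the challenger, $F_{j,i}=\mathbf 1[a=y]$ and $w_{j,i}=q$;
- for every other provider, $F_{j,i}=0$ and $w_{j,i}=(1-p-q)/k$.

Put $\lambda_{j,i}=r_{j,i}w_{j,i}$ for users on the cycle, and $\lambda_{j,i}=\nu\,r_{j,i}w_{j,i}$ for the others, where $\nu>0$ is small. With $u_j^P=\sum_i\lambda_{j,i}F_{j,i}$, the market is normalized, is exactly aligned, and has the required exchange rates.

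Consider the plan that silences everyone. Let $G_j$ and $C_j$ be the sums of $\lambda_{j,i}$ over the users whom $j$ sponsors and challenges, respectively. Then $Z_j=G_j-C_j$ and $B_j=C_j$, so Lemma 3.3 requires $C_j\le\delta G_j$. For providers off the cycle, both sides are zero. For providers on it, when $\nu$ is small enough,
$$C_j\le q+\nu n\Lambda q\le\delta\Lambda p\le\delta G_j .\qquad∎$$

Theorems 3.1, 3.2 and 3.4 determine the worst case. Over normalized, exactly aligned markets of spread $\Lambda$, the supremum of the long-run weighted loss in equilibrium is
$$\max\Big\{0,\ \frac{\delta\Lambda-1}{\delta\Lambda+1}\Big\}.$$

One might hope that collusion requires a specially designed market. In a large and diverse population it does not. Such a population contains users on whom providers can trade profitably, and the surplus from those trades can enforce the mistreatment of anyone else.

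**Theorem 3.5.** *Fix $k\ge2$, at least two actions, and a full-support prior on at least two states. Providers observe the state and users observe nothing. Draw each user's parameters $(F_{j,i},\lambda_{j,i},w_{j,i})_{j\in K}$ independently from a fixed positive density, where the values of $F$ and $\lambda$ range over $[0,1]$ and $w$ ranges over the probability simplex. Let $u_i^U=\sum_jw_{j,i}F_{j,i}$ and $u_j^P=\sum_i\lambda_{j,i}F_{j,i}$.*

*For $H=\infty$ and every $\delta\in(0,1)$, there is $c>0$, independent of $n$, such that the following holds with probability at least $1-ke^{-cn}$. For every set of at most $cn$ users, some perfect public equilibrium silences all of them forever.*

*Proof.* Exact alignment and Assumption 2.1 hold almost surely. Call a silenced user's contribution to $\delta Z_j-(1-\delta)B_j$ her *slack* for provider $j$. It is always at least $-1$. By Lemma 3.3, a set can be silenced if its total slack is nonnegative for every provider.

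Fix distinct actions $a^0,a^1$ and a state $y^1$ of probability $\pi\in(0,1)$. Choose $p+q=1$ with $q\pi<p<q$. For each $j$, with indices modulo $k$, define a *type $j$* user by
$$F_{j}=\mathbf 1[a=a^0],\qquad w_j=p,\qquad\lambda_j=1,$$
$$F_{j+1}=\mathbf 1[a=a^1,\,y=y^1],\qquad w_{j+1}=q,\qquad\lambda_{j+1}=\delta\pi/2,$$
with all other parameters zero.

When silenced, this user strictly prefers $a^0$. When informed, she strictly prefers $a^1$ in state $y^1$ and $a^0$ in the other states. Her slack is $\delta\pi$ for provider $j$, at least $-\delta\pi/2$ for provider $j+1$, and zero for the rest. A *team* with one user of each type therefore has slack at least $\delta\pi/2$ for every provider.

Since these preferences are strict, slack is continuous near each type. So the $k$ types have disjoint neighborhoods such that any team with one user from each has slack at least $\delta\pi/4$ for every provider. Each neighborhood has probability at least some $\theta>0$. By a Chernoff bound, with probability at least $1-ke^{-\theta n/8}$, each contains at least $\theta n/2$ users.

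Let $c=\theta\delta\pi/16$. Given any set of at most $cn$ users, we can form at least $\theta n/4$ disjoint teams outside it. The set together with these teams has slack at least $\theta n\delta\pi/16-cn=0$ for every provider. ∎

## 4 The Repeated Anonymous Game

In the one-shot game, anonymity can hurt because a provider cannot court one user without affecting the others. In the repeated game, the same constraint can stop providers from dividing the market. This resembles the mutual discipline of a public audience in Farrell and Gibbons (1989).

Call two users *look-alikes* if they have the same actions, utility, components $F_{j,i}$ and weights $w_{j,i}$, and the same joint distribution of $(x_i^U,x^P,y)$. The providers' stakes in them may differ. Merge each class of look-alikes into one user by adding these stakes, and let $\bar\Lambda$ be the spread of the merged market. Summing (1) over each class shows that $\bar\Lambda\le\Lambda$.

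**Theorem 4.1.** *Suppose the alignment is exact and $\bar\Lambda<\infty$. Let $\ell^t$ be the weighted loss of the merged market. For every $\delta$ and $H$, every Nash equilibrium of the repeated anonymous game satisfies*
$$\frac1h\sum_{t=1}^H\delta^{t-1}\ell^t\ \le\ W\,\frac{\bar\Lambda-1}{\bar\Lambda+1}.$$

*Proof.* Look-alikes receive the same offers and break ties in the same way, so they have the same outcome distribution. We can therefore compute the quantities in the proof of Theorem 3.1 in the merged market.

Each provider can offer full revelation in every period. By Lemma 2.2 this gives him surplus zero, so $V^1\ge0$. By (3),
$$0\ \ge\ \sum_t\delta^{t-1}(C^t-G^t)\ \ge\ \sum_t\delta^{t-1}(\hat C^t-\bar\Lambda\hat G^t).$$
Now apply (4) with $z=\bar\Lambda$. ∎

This yields a separation in the opposite direction to that of CGRS.

**Theorem 4.2.** *For $H=\infty$ and every $\delta\in(0,1)$, there is a normalized, exactly aligned market with two providers and two users such that:*

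1. *every Nash equilibrium of the anonymous game has zero loss in every period;*
2. *the personalized game has a perfect public equilibrium in which both users lose $1/8$ in every period.*

*Proof.* Let $y=(y_1,y_2)$ be uniform on $\{1,2\}\times\{1,2,3\}$, and let the actions be $\{1,2,3,\bot\}$. For both users, set $w_{j,i}=1/2$ and
$$F_{j,i}(a,y)=\tfrac12\mathbf 1[a=\bot,\ y_1=j]+\mathbf 1[a=y_2,\ y_1\ne j].$$
Then $u_i^U=\frac14\mathbf 1[a=\bot]+\frac12\mathbf 1[a=y_2]$. Let $\lambda_{j,j}=4/\delta$, and $\lambda_{j,i}=1$ for $i\ne j$. The users are look-alikes, so $\bar\Lambda=1$, and Theorem 4.1 gives the first claim.

For the second, consider the plan that always tells user $i$ the value of $y_1$, and tells her $y_2$ only when $y_1\ne i$. When $y_1=i$ she plays $\bot$, since $1/4>1/6$. Her expected loss is $1/8$.

Relative to full revelation, provider $j$ gains $1/\delta$ on user $j$ and loses $1/2$ on the other user. So $Z_j=1/\delta-1/2$. The plan maximizes $F_{j,j}$ in every state, so $B_j\le1$. Since $1-\delta\le\delta Z_j$, Lemma 3.3 applies. ∎

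## 5 Robustness to New Users

CGRS (Theorem 5.1) show that in the one-shot personalized game, a newcomer with arbitrary preferences leaves the other users' guarantees intact. Following their model of entry, let each provider's utility become $(1-\omega)u_j^P+\omega f(a_{n+1},y)$, where $f$ takes values in $[0,1]$.

The proof of Theorem 3.1 allows the error in a provider's utility to depend on the newcomer's action. If the original market is exactly aligned, she is therefore an error of size $\varepsilon_P=\omega/2$. Whenever that theorem applies, the original users' weighted loss satisfies
$$\ell^t\ \le\ \omega h\|\alpha\|_1\sum_{s=0}^{H-t}(\delta\Lambda)^s,\tag{6}$$
where $\alpha$ is computed for the stakes $(1-\omega)\lambda_{j,i}$. Below the threshold, a small newcomer has a small effect. Above it, (6) allows her effect to grow exponentially with the number of periods remaining. We show that this growth occurs.

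**The two-group market.** There are two providers and two groups of $m$ users, so $n=2m$. Users have utility (5), with $0<p<q\le1$ and $y$ uniform on $M>q/p$ states. Provider $j$ earns $D>1$ for each user in group $j$ who plays $\bot$. He earns $1$ for each user in the other group who guesses $y$. This market is exactly aligned, with spread $\Lambda=Dq/p$. For $m=1$ it is the example that CGRS use to show the benefit of personalization.

**Theorem 5.1.** *Let $H<\infty$ and $\delta D>1$. Every Nash equilibrium of the personalized two-group market has zero loss. Now add one user with utility (5), and let each provider earn $D$ when she plays $\bot$. The new game has a perfect public equilibrium that silences all users in every period*
$$t\le H-\frac{\log n}{\log(\delta D)} .$$

*Proof.* The first claim follows from Theorem 3.1. For the second, index periods by $s=H-t$. Set $U_{-1}=0$ and
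$$m_s=\min\{m,\lfloor\delta U_{s-1}\rfloor\},\qquad U_s=(D-1)m_s+D+\delta U_{s-1}.$$
The plan at index $s$ silences the newcomer and $m_s$ users from each group. For each provider, its surplus is $(D-1)m_s+D$ and its temptation is $m_s$. The discounted surplus of the later plans is $\delta U_{s-1}\ge m_s$. So Lemma 3.3 applies.

The map from $U_{s-1}$ to $U_s$ is nondecreasing, and $U_0=D>U_{-1}$. Hence $U_s$ and $m_s$ are nondecreasing in $s$. Whenever $m_s<m$, we have $m_s>\delta U_{s-1}-1$, and therefore $U_s\ge\delta D\,U_{s-1}$. It follows that if $s\ge1$ and $m_s<m$, then
$$(\delta D)^s\le\delta U_{s-1}<m .$$
Thus $m_s=m$ once $s\ge\log n/\log(\delta D)$. ∎

With provider utilities scaled to $[0,1]$, this market has $\omega=O(1/n)$ and $\|\alpha\|_1=O(1)$. For fixed $\delta<1$, (6) then shows that a constant loss requires at least $\log n/\log(\delta\Lambda)-O(1)$ remaining periods. Since $D=\Lambda p/q$ can be arbitrarily close to $\Lambda$, the growth rate $\delta\Lambda$ in (6) cannot be improved.

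## 6 Personalization with Privacy

In our constructions, what happens to one user changes how the others are treated. Personalization does not require this. We now restrict providers so that information passes between users only through a differentially private summary (Dwork et al., 2006). This is the billboard model of Hsu et al. (2014), a standard route to joint differential privacy (Kearns et al., 2014).

**The $\varepsilon$-private game.** User $i$'s *record* $R_i$ lists her offers, choices, conversations and actions in each period. After each period, a fixed mechanism reads all records and earlier posts, and publishes a post from a finite set. Let $Q(b\mid R)$ be the probability that it publishes the finite sequence of posts $b$ when given the records $R$. We require
$$Q(b\mid R)\le e^\varepsilon Q(b\mid R')$$
whenever $R$ and $R'$ differ only in one user's record, in any number of periods.

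A provider's offer to user $i$ may depend only on her identity, her past record, the past posts and his own random seed. This restriction also applies to deviations. When $\varepsilon=0$, users' records are fully isolated.

Let $\gamma>0$ be the smallest amount by which a suboptimal action lowers any user's expected utility given $(x_i^U,x^P)$. A bar denotes the discounted average $\frac1h\sum_t\delta^{t-1}(\cdot)^t$.

**Theorem 6.1.** *Suppose the alignment is exact. For every $\delta$ and $H$, every Nash equilibrium of the $\varepsilon$-private game has the following properties.*

1. *If $\varepsilon=0$, all losses are zero, even if $\Lambda=\infty$.*
2. *If $\Lambda<\infty$, then $\bar\ell\le(e^\varepsilon-1)\,n\Lambda W$. If this bound is less than $\gamma$, all losses are zero.*

*Proof.* Fix a user $i$ and a provider $j\in T$. Let $j$ deviate by always offering $i$ full revelation, while keeping his strategy toward the other users.

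Condition on all seeds, states and features. The probability of records $R$ through period $t$ and posts $b$ through period $t-1$ factors as
$$Q(b\mid R)\prod_{i'\in N}P_{i'}(R_{i'}\mid b),$$
where $P_{i'}(\cdot\mid b)$ is the distribution of the record of $i'$ when the posts are held fixed at $b$. The deviation changes only $P_i$. Summing over $R_i$ replaces $Q$ by an average of numbers that are all within a factor $e^\varepsilon$ of each other. So the probability of any outcome for the other users changes by a factor in $[e^{-\varepsilon},e^\varepsilon]$.

Let $\pi_{i'}^t=\Pr[a_{i'}^t\ne a_{i'}^*]$ in equilibrium, so that $\pi_{i'}^t\le\min\{1,\ell_{i'}^t/\gamma\}$. The variable $F_{j,i'}(a_{i'}^t,y^t)-F_{j,i'}(a_{i'}^*,y^t)$ is bounded in absolute value by $\mathbf 1[a_{i'}^t\ne a_{i'}^*]$. For $i'\ne i$, the deviation therefore changes $d_{j,i'}^t$ by at most $(e^\varepsilon-1)\pi_{i'}^t$. It also makes $d_{j,i}^t$ zero. The Nash condition gives
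$$-\lambda_{j,i}\bar d_{j,i}\le(e^\varepsilon-1)\sum_{i'\ne i}\lambda_{j,i'}\bar\pi_{i'}.\tag{7}$$

If $\varepsilon=0$, then $\bar d_{j,i}\ge0$ whenever $w_{j,i}>0$. Thus $\bar\ell_i=-\sum_jw_{j,i}\bar d_{j,i}\le0$, which proves the first claim.

For the second, multiply (7) by $\beta_iw_{j,i}/\lambda_{j,i}\le\alpha_j$ and sum over the providers with $w_{j,i}>0$. By (1),
$$\beta_i\bar\ell_i\le(e^\varepsilon-1)\Lambda W\sum_{i'}\beta_{i'}\bar\pi_{i'}\le(e^\varepsilon-1)\Lambda W\min\{1,\bar\ell/\gamma\}.$$
Summing over $i$ gives $\bar\ell\le(e^\varepsilon-1)n\Lambda W\min\{1,\bar\ell/\gamma\}$, which implies both statements. ∎

The factor $n$ is necessary. Winning over one user is worth about $1/n$ of a provider's total surplus. To deter it, the chance of retaliation needs to rise by only about $1/n$, and a very private statistic can do that.

**Theorem 6.2.** *Consider the two-group market with $H=\infty$ and $\delta D>1$. For every $\theta\in(0,1)$, there is a constant $c=c(\delta,D,\theta)$ such that the following holds for all $n=2m$. There is a $(c/n)$-private game with a Nash equilibrium in which every user has $\bar\ell_i\ge(1-\theta)(q-p)$.*

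*Proof.* Choose $\zeta\in(0,1)$ small enough that $\sigma=\delta(1-\zeta)$ satisfies $\sigma D>1$ and $\frac{1-\delta}{1-\sigma}\ge1-\theta$. Then choose $\kappa$ large enough that
$$\kappa(D-1)\ge2,\qquad\sigma D(1-e^{-\kappa})\ge1.\tag{8}$$

*The mechanism.* Let $n_t$ be the number of users who have played an action other than $\bot$ in some period up to $t$. Put $f_t=\min\{1,n_t/m\}$, with $f_0=0$. The mechanism posts whether an alarm has rung. If it has not rung earlier, it stays quiet after period $t$ with probability $(1-\zeta)e^{-\kappa(f_t-f_{t-1})}$. It is thus quiet through period $t$ with probability $(1-\zeta)^te^{-\kappa f_t}$. It first rings after period $t$ with probability
$$(1-\zeta)^{t-1}e^{-\kappa f_{t-1}}\big(1-(1-\zeta)e^{-\kappa(f_t-f_{t-1})}\big).$$

Changing one user's record changes each $f_t$ by at most $1/m$. The function $\log(1-(1-\zeta)e^{-x})$ is $(1/\zeta)$-Lipschitz for $x\ge0$. So the logarithm of each probability above changes by at most $\kappa/m+2\kappa/(\zeta m)\le6\kappa/(\zeta n)$. We take $c=6\kappa/\zeta$.

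*The strategies.* Both providers silence everyone until the alarm rings, and reveal fully afterwards. On the equilibrium path $f_t=0$ until the alarm, so each user has $\bar\ell_i=(q-p)\frac{1-\delta}{1-\sigma}$. Each provider's discounted surplus over full revelation is $m(D-1)/(1-\sigma)$.

*Deviations.* Fix any deviation by one provider. His surplus is zero after the alarm. In a period $t$ before the alarm, it is at most $m(D-1+f_t)$. Generate the nondecreasing sequence $(f_t)$ by running play with the alarm held quiet. His expected discounted surplus is at most $m\,\mathbb E[J]$, where
$$J=\sum_{t\ge1}\sigma^{t-1}e^{-\kappa f_{t-1}}(D-1+f_t).$$
Let $\psi(f)=e^{-\kappa f}(D-1+f)$. Then
$$J\le\sum_{t\ge1}\sigma^{t-1}\big[\psi(f_{t-1})+f_t-f_{t-1}\big]=D-1+\sum_{t\ge1}\sigma^{t-1}\big[\sigma\psi(f_t)+(1-\sigma)f_t\big].$$

By (8), $\psi''(f)=\kappa e^{-\kappa f}(\kappa(D-1+f)-2)\ge0$ on $[0,1]$. The last bracket is therefore convex in $f_t$. At $f_t=0$ it equals $\sigma(D-1)$. At $f_t=1$ it equals $\sigma De^{-\kappa}+1-\sigma$, which is at most $\sigma(D-1)$ by (8). Hence $J\le(D-1)/(1-\sigma)$ for every sequence, and the deviation is not profitable. ∎

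In the two-group market, $\Lambda$, $W$ and $\gamma=q-p$ do not depend on $n$. Theorems 6.1 and 6.2 therefore locate the transition at $\varepsilon=\Theta(1/n)$. Below a small multiple of $1/n$, every equilibrium is perfectly aligned. Above a large multiple, some mechanism admits an equilibrium in which users lose almost the whole value of the providers' information.

## A Details about the Spread

The spread is finite exactly when $\lambda$ and $w$ have the same support. In that case, taking logarithms turns Definition 2.4 into a feasible linear program with $\log\Lambda\ge0$, so the minimum is attained. The following cycle formula is a standard fact about matrix scaling (see Rothblum and Schneider, 1980). We include its proof.

**Proposition A.1.** *Suppose all weights are positive, and let $r_{j,i}=\lambda_{j,i}/w_{j,i}$. Then*
$$\Lambda=\max\ \Big(\prod_{s=1}^L\frac{r_{j_s,i_s}}{r_{j_{s+1},i_s}}\Big)^{1/L},$$
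*where the maximum is over $L\ge1$, distinct providers $j_1,\dots,j_L$ and distinct users $i_1,\dots,i_L$, with $j_{L+1}=j_1$. The scaled matrix $\alpha_jr_{j,i}/\beta_i$ has entries in $[1,\Lambda]$. On a maximizing cycle, it equals $\Lambda$ at each $(j_s,i_s)$ and $1$ at each $(j_{s+1},i_s)$.*

*Proof.* For a candidate value of $\Lambda$, condition (1) is the system of difference constraints
$$\log\beta_i-\log\alpha_j\le\log r_{j,i},\qquad\log\alpha_j-\log\beta_i\le\log\Lambda-\log r_{j,i}.$$
Such a system is feasible if and only if its constraint graph has no simple cycle of negative weight. Here the simple cycles alternate between providers and users. Their weights are
$$L\log\Lambda-\sum_{s=1}^L\log\frac{r_{j_s,i_s}}{r_{j_{s+1},i_s}},$$
which gives the formula. At the least feasible $\Lambda$, a maximizing cycle has weight zero, so every constraint on it holds with equality. ∎

**Proposition A.2.** *The alignment weights can be chosen with $\Lambda=1$ in each of the following cases:*

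1. *Weak Market Alignment holds and there is a single user.*
2. *Strong Market Alignment holds. That is, each $u_j^P$ with $j\in T$ is approximately $\sum_i\lambda_{j,i}u_i^U+c_j$, where $u_i^U\in[0,1]$, the stakes are nonnegative, and every user has a positive stake from some provider.*

*Proof.* In the first case, restrict $T$ to the providers with $w_{j,1}>0$, and take $\beta_1=1$ and $\alpha_j=w_{j,1}/\lambda_{j,1}$. In the second, take $F_{j,i}=u_i^U$, $\alpha_j=1$, $\beta_i=\sum_j\lambda_{j,i}$ and $w_{j,i}=\lambda_{j,i}/\beta_i$. Then divide $\alpha$ and $\beta$ by $\sum_i\beta_i$. ∎

In both cases, Theorem 3.1 applies at every discount factor $\delta<1$.
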